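# No Descent Method Converges on All Convex Multiobjective Optimization Problems of Interval-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we examine what convexity gives to the descent methods of multiobjective interval optimization, which include the steepest descent and nonlinear conjugate gradient methods. First, we construct a convex problem with four variables, five objectives, Lipschitz $gH$-gradients and bounded level sets on which, from an open set of starting points, no descent method converges to a Pareto critical point. This covers all rules for choosing directions and step lengths, even rules that know the problem completely. More generally, a convex problem can force every descent method to integrate a prescribed ordinary differential equation. Next, we prove that strict convexity restores the convergence of the iterates for conjugate gradient methods with strong Wolfe steps. Finally, we show that no method makes this convergence fast. For every even $n\ge4$, there is a quadratic problem in $n$ variables, with condition number at most $144$, on which every descent method needs $\Omega(\epsilon^{1-n/2})$ iterations to come within distance $\epsilon$ of a Pareto critical point. For real-valued convex objectives with bounded level sets, one descent step always suffices.

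## 1 Introduction

A *multiobjective interval optimization problem* (MIOP) asks for the simultaneous minimization of several *interval-valued maps* (IVMs). Recent algorithms for MIOPs share one rule: a direction is accepted when its interval product with the generalized Hukuhara ($gH$) gradient of every objective is negative. They differ in how they choose among the accepted directions. We show that this common rule can rule out convergence, and can rule out any linear rate, whatever choice is made.

### 1.1 Literature Survey

Fliege and Svaiter [6] introduced the steepest descent method for real-valued multiobjective problems. Its whole sequence of iterates converges on convex problems with bounded level sets [7], and it converges linearly on strongly convex problems [8]. Lucambio Pérez and Prudente [9] extended nonlinear conjugate gradient methods to vector optimization, and recently treated the unscaled Fletcher–Reeves and Dai–Yuan parameters [10].

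For MIOPs, Mondal and Ghosh [2] proposed a steepest descent method based on $gH$-gradients. Mondal, Ghosh, Liu and Li [1] added conjugate directions and Wolfe line searches. They proved that the steepest descent direction tends to zero along a subsequence for the Fletcher–Reeves (FR), conjugate descent (CD), Dai–Yuan (DY) and modified Dai–Yuan (mDY) parameters. The same conclusion was obtained for three further parameters in [3]. Newton and proximal gradient methods appear in [4, 5].

Negative results of three other kinds are related to ours. Bolte and Pauwels [11] constructed smooth convex functions on which particular algorithms fail to converge. Jarre [12] bounded from below the number of segments of every descent path for a nonconvex function, and Allamigeon et al. [13] did so for paths near the central path of a linear program. Smale [14] showed that competitive differential equations can have arbitrary dynamics, which is the model for the form of our Theorem 4.1(ii).

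### 1.2 Motivation and Work Done

Conjugate directions were introduced in [1] to overcome the slow convergence of steepest descent. The theory there leaves open whether the iterates converge and how fast. In the experiments of [1], steepest descent uses fewer iterations than all four conjugate gradient variants on most test problems. One may therefore ask whether some better parameter, line search or direction recovers the guarantees known for real-valued convex problems. The answer is no. Our contributions are the following.

1. We construct a convex MIOP on which no descent sequence reaches or converges to a Pareto critical point (Theorem 4.1). With more variables, every descent sequence is also an Euler scheme for a prescribed vector field.
2. We prove that the whole sequence converges for the methods of [1] when the objectives are strictly convex (Theorem 4.2).
3. We prove a lower bound, exponential in the dimension, for all descent methods on well-conditioned quadratic MIOPs (Theorem 4.3). In particular, no conjugate parameter gives finite termination or linear convergence.
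4. We give a monotonicity condition that does yield a linear rate (Proposition 4.1).

The lower bounds place no limit on the information or computing power of the method. To our knowledge, they are the first of this kind for MIOPs.

Both come from one observation. The descent test takes each partial derivative from the less favourable endpoint. If one endpoint falls steeply along a coordinate, the test does not see how that endpoint depends on it. A large convex term can be hidden there, and it makes the endpoint convex without changing the test.

### 1.3 Delineation

Section 2 fixes the notation and defines descent sequences. Section 3 constructs convex problems with prescribed descent cones. Section 4 contains the main theorems. Section 5 gives conclusions and open questions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For vectors, $|d|$, the product $\theta\circ w$ and inequalities are understood componentwise. We put $t_+:=\max\{t,0\}$.

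### 2.1 Interval Analysis

For compact intervals, $[a_1,a_2]\preceq[b_1,b_2]$ means $a_1\le b_1$ and $a_2\le b_2$. We write $\prec$ if, in addition, the intervals differ.

An IVM on $\mathbb R^n$ is written $G=[\underline G,\overline G]$, where $\underline G\le\overline G$. It is *convex* if both endpoints are convex. All endpoints in this article are continuously differentiable. The $gH$-gradient $\nabla_{gH}G(x)$ is the box whose $j$-th side is the interval between $\partial_j\underline G(x)$ and $\partial_j\overline G(x)$.

**Remark 2.1.** This is the setting in which the algorithm and the proofs of [1] operate. That paper also quotes a definition of $gH$-differentiability by a linear IVM. Read literally, it allows at most one nonzero partial derivative of $\overline G-\underline G$ at each point. We do not impose it.

We shall use the function
$$\varphi(t):=\frac{t_+^3}{1+t_+}.$$
It is $C^2$, convex and nondecreasing, and $\varphi''(t)=2-2(1+t)^{-3}$ for $t\ge0$.

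**Lemma 2.1.** *Let $F_1,F_2\in C^2(\mathbb R^n)$ be convex on the ball $\|x\|\le2R$. There is a convex IVM whose endpoints are $C^2$, are coercive, have bounded Hessians, and satisfy $\underline G=F_1$ and $\overline G=F_2+\mathrm{const}$ on the ball $\|x\|\le R$.*

*Proof.* Let $\chi_0$ be a $C^2$ function equal to $1$ for $\|x\|\le2R$ and to $0$ for $\|x\|\ge3R$. The function $\varphi(\|x\|-R)$ is convex and coercive. Its Hessian is bounded, and is positive definite for $\|x\|>R$. Hence both functions $\chi_0F_j+C\varphi(\|x\|-R)$ are convex when $C$ is large. Their difference has compact support, so adding a constant to the second one orders them. ∎

### 2.2 Multiobjective Interval Optimization Problem

We consider the MIOP
$$\min_{x\in\mathbb R^n}\ (G_1(x),\dots,G_m(x)).$$
It is *convex* if every $G_i$ is convex. A point $x$ is a *weak Pareto minimizer* if no $x'$ satisfies $G_i(x')\prec G_i(x)$ for all $i$.

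Put $c_i:=\frac12(\overline G_i+\underline G_i)$ and $w_i:=\frac12|\nabla\overline G_i-\nabla\underline G_i|$. The upper endpoint of $\nabla_{gH}G_i(x)^\top\odot d$ is
$$\psi_i(x,d)=\sum_{j=1}^n\max\{\partial_j\underline G_i(x)d_j,\ \partial_j\overline G_i(x)d_j\}=\nabla c_i(x)^\top d+w_i(x)^\top|d|.\tag{1}$$
Let $\psi:=\max_i\psi_i$, which is written $\psi\circ\phi_x(d)$ in [1]. The steepest descent direction is
$$v(x):=\operatorname*{argmin}_d\ \big(\psi(x,d)+\tfrac12\|d\|^2\big).$$
As in [1, Lemma 2.3], we call $x$ *Pareto critical* if $v(x)=0$, that is, if $\psi(x,d)\ge0$ for all $d$.

**Lemma 2.2.** *Let $\mathcal K(x)$ be the set of vectors*
$$\sum_i\lambda_i\nabla c_i(x)+\theta\circ\sum_i\lambda_iw_i(x),\qquad \lambda\ge0,\quad\sum_i\lambda_i=1,\quad\theta\in[-1,1]^n.$$
*Then $-v(x)$ is the point of $\mathcal K(x)$ nearest to the origin. Consequently, $\|v(\cdot)\|$ is continuous, $\psi(x,v(x))=-\|v(x)\|^2$, and $\psi(x,d)\ge-\|v(x)\|\,\|d\|$ for all $d$.*

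*Proof.* The set $\mathcal K(x)$ is the convex hull of the boxes $\nabla_{gH}G_i(x)$, and $\psi(x,\cdot)$ is its support function. The first assertion follows by exchanging minimum and maximum in the definition of $v(x)$. The others follow from it, since $\mathcal K(x)$ varies continuously in the Hausdorff metric. ∎

**Definition 2.1 (Descent sequence).** A finite or infinite sequence $\{x^k\}$ is a *descent sequence* if each of its steps satisfies
$$\psi(x^k,x^{k+1}-x^k)<0\quad\text{and}\quad G_i(x^{k+1})\preceq G_i(x^k)\ \text{ for all } i.$$
A *descent method* is any rule that produces descent sequences.

**Remark 2.2.** Suppose that the objectives $f_i$ are real-valued and convex, with bounded level sets, and that $x^0$ is not critical. Let $x^1$ minimize $\max_i(f_i(x)-f_i(x^0))$. Then $x^1$ is a weak Pareto minimizer, and
$$\nabla f_i(x^0)^\top(x^1-x^0)\le f_i(x^1)-f_i(x^0)<0.$$
Thus one descent step solves the problem, and our negative results have no real-valued counterpart.

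Let $0<\rho<\sigma<1$. The step $s^k:=x^{k+1}-x^k$ satisfies the *strong Wolfe conditions* if it lowers every endpoint by at least $\rho|\psi(x^k,s^k)|$ and
$$|\psi(x^{k+1},s^k)|\le\sigma|\psi(x^k,s^k)|.$$
(This inequality is printed reversed in [1], whose proofs use the form given here.)

The methods of [1] take $x^{k+1}=x^k+t_kd^k$, where $d^0=v(x^0)$ and $d^k=v(x^k)+\beta_kd^{k-1}$. Their parameters are
$$\beta_k^{FR}=\frac{\|v(x^k)\|^2}{\|v(x^{k-1})\|^2},\qquad \beta_k^{CD}=\frac{\|v(x^k)\|^2}{-\psi(x^{k-1},d^{k-1})},\qquad \beta_k^{(\tau)}=\frac{\|v(x^k)\|^2}{\psi(x^k,d^{k-1})-\tau\psi(x^{k-1},d^{k-1})}.$$
Here $\tau=1$ gives DY and $\tau>1$ gives mDY. The next result is needed only to apply our theorems to these methods.

**Theorem 2.1** ([1, Theorems 4.2–4.5]). *Suppose that the $gH$-gradients are Lipschitz, the level set of $x^0$ is bounded, and the method generates an infinite descent sequence with strong Wolfe steps. Then $\liminf_k\|v(x^k)\|=0$ in each of the following cases:*

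- *$0\le\beta_k\le\eta\beta_k^{FR}$ with $0\le\eta<1$;*
- *$\beta_k=\eta\beta_k^{CD}$ with $0\le\eta<1-\sigma$;*
- *$\beta_k=\eta\beta_k^{(1)}$ with $0\le\eta<\frac{1-\sigma}{1+\sigma}$;*
- *$\beta_k=\beta_k^{(\tau)}$ with $\tau>1$.*

## 3 Convex Problems with Prescribed Descent Cones

The first construction adds two variables $p$ and $q$ to a variable $y$. They act as nearly synchronized clocks that run down to zero. Every descent direction must advance the clocks and move $y$ along a given vector field.

**Proposition 3.1.** *Let $V:\mathbb R^N\to\mathbb R^N$ be $C^2$, let $R>0$, and let $0<\gamma\le1$. There exist $\delta\in(0,\frac18]$ and convex IVMs $G_1,\dots,G_{N+2}$ on $\mathbb R^{N+2}$, with coercive $C^2$ endpoints and bounded Hessians, that have the following properties. Let*
$$\Omega:=\{(y,p,q):\ \|y\|\le R,\ \ 0<p\le1,\ \ |q-p|\le\delta p\}.$$
*For $x=(y,p,q)\in\Omega$ and $d=(d_y,d_p,d_q)$, put*
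$$\eta:=\frac{q-p}{\delta p},\qquad h:=-\frac{d_p}{p},\qquad a:=\frac{d_q-d_p}{\delta p},\qquad\zeta:=\big(d_y-hV(y),\ a+4\eta h\big).$$

*(i) If $\psi_i(x,d)<0$ for all $i$, then $h>0$ and $\|\zeta\|\le\gamma h$.*

*(ii) If $h>0$ and $\zeta=0$, then $\psi_i(x,d)<0$ for all $i$.*

*(iii) There is $\Lambda>0$ such that $\nabla\overline G_i=(0,2\Lambda,0)$ and $\nabla\underline G_i=(0,0,2\Lambda)$ at every point $(y,0,0)$ with $\|y\|\le R$.*

*Proof.* **Step 1: two auxiliary functions.** We may assume that $V$ has compact support. Let $(\ell_i,e_i)\in\mathbb R^N\times\mathbb R$, $i=1,\dots,N+2$, be the vertices of a simplex containing the unit ball. Then
$$\max_i\ (\ell_i,e_i)^\top\zeta\ge\|\zeta\|\quad\text{for all }\zeta\in\mathbb R^{N+1}.\tag{2}$$
We build one objective for each vertex and omit the index $i$. All constants are chosen to work for every vertex.

Put $g(y):=\ell^\top V(y)+\gamma/2$. Let $\chi\in C^2(\mathbb R)$ have compact support, with $\chi(t)=t$ on $[-1,1]$. Choose $K\ge1$ so that the Hessian of $K(\|y\|^2+t^2)+g(y)\chi(t)$ is at least the identity everywhere. For $0<\delta\le\frac18$, define
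$$\begin{aligned}A(y,t)&:=\ell^\top y+et+\delta\big[K(\|y\|^2+t^2)+g(y)\chi(t)\big],\\ B(y,t)&:=\ell^\top y-et+\delta K(\|y\|^2+t^2).\end{aligned}$$
Both Hessians are at least $\delta I$. Define
$$\hat A(y,p,q):=p^5A\Big(y,\frac{q-p}{\delta p}\Big)\ \ (p>0),\qquad\hat B(y,p,q):=q^5B\Big(y,\frac{p-q}{\delta q}\Big)\ \ (q>0),$$
with $\hat A:=0$ for $p\le0$ and $\hat B:=0$ for $q\le0$.

Apart from the term containing $\chi$, the function $\hat A$ is $p_+^3$ times a polynomial. That term and its derivatives of order at most two are $O(p^3)$ as $p\downarrow0$, because $q/p$ is bounded on its support. Hence $\hat A$ is $C^2$, and so is $\hat B$.

**Step 2: the choice of $\delta$.** Let $x\in\Omega$, so that $|\eta|\le1$ and $q=(1+\delta\eta)p$. With constants independent of $x$ and $\delta$, we have
$$\nabla_y\hat A=p^5(\ell+O(\delta)),\qquad\nabla_y\hat B=p^5(\ell+O(\delta)),$$
$$\partial_q\hat A=\frac{p^4}{\delta}\big[e+\delta(2K\eta+g(y))\big],$$
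$$\partial_p\hat B=\frac{p^4}{\delta}(1+\delta\eta)^4\Big[-e-\frac{2\delta K\eta}{1+\delta\eta}\Big]=\frac{p^4}{\delta}\big[-e-\delta(4e\eta+2K\eta)+O(\delta^2)\big].$$
Consider the quantity
$$T(x,d):=\sum_{j=1}^N\max\{\partial_{y_j}\hat A\,d_{y,j},\ \partial_{y_j}\hat B\,d_{y,j}\}+\partial_p\hat B\,d_p+\partial_q\hat A\,d_q.$$
Substituting $d_p=-ph$ and $d_q=p(\delta a-h)$ gives
$$p^{-5}T(x,d)=\ell^\top d_y+ea+(4e\eta-g(y))h+O(\delta)(\|d_y\|+|a|+|h|).$$
The main term equals $(\ell,e)^\top\zeta-\gamma h/2$. Also, $\|d_y\|+|a|=O(\|\zeta\|+|h|)$. We may therefore fix $\delta$ so small that
$$\Big|p^{-5}T(x,d)-(\ell,e)^\top\zeta+\frac{\gamma h}{2}\Big|\le\frac\gamma4(\|\zeta\|+|h|)\quad\text{for all }x\in\Omega\text{ and all }d.\tag{3}$$

**Step 3: convexity.** We differentiate along a line with direction $d$, at any point with $p>0$. The function $\eta=(q-p)/(\delta p)$ satisfies $\ddot\eta=-2(d_p/p)\dot\eta$. With $\xi:=(d_y,\dot\eta)$, we obtain
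$$\begin{aligned}d^\top\nabla^2\hat A\,d&=20p^3A\,d_p^2+p^4d_p\big(10\nabla A^\top\xi-2\,\partial_tA\,\dot\eta\big)+p^5\xi^\top\nabla^2A\,\xi\\&\ge-20p^3|A|\,d_p^2-12p^4|d_p|\,\|\nabla A\|\,\|\xi\|+\delta p^5\|\xi\|^2\\&\ge-p^3\big(20|A|+36\delta^{-1}\|\nabla A\|^2\big)d_p^2.\end{aligned}$$
On bounded sets of $x$, we have $|A|+\|\nabla A\|^2=O(1+\eta^2)=O(p^{-2})$. So the coefficient of $d_p^2$ is bounded there. The Hessian of $\hat A$ vanishes for $p\le0$. The same argument applies to $\hat B$, with $p$ and $q$ exchanged.

Consequently, for large $\Lambda$, the functions
$$F_1:=\hat B+\Lambda(q+1)^2,\qquad F_2:=\hat A+\Lambda(p+1)^2$$
are convex on the ball of radius $2(R+3)$. We also take $\Lambda$ so large that
$$\partial_pF_2\ge\partial_pF_1\quad\text{and}\quad\partial_qF_1\ge\partial_qF_2\quad\text{on }\Omega.\tag{4}$$
Let $G$ be the IVM given by Lemma 2.1 with radius $R+3$. The closure of $\Omega$ lies in the interior of the ball of that radius. The gradients of $\hat A$ and $\hat B$ vanish when $p=q=0$, which proves (iii).

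**Step 4: the descent cone.** Note that $\partial_pF_1=\partial_p\hat B$ and $\partial_qF_2=\partial_q\hat A$. By (1), we have $\psi_i\ge T$ on $\Omega$. By (4), equality holds when $d_p,d_q\le0$.

If $\psi_i(x,d)<0$ for all $i$, then (2) and (3) give
$$\tfrac34\|\zeta\|<\tfrac\gamma2h+\tfrac\gamma4|h|.$$
This proves (i). If $h>0$ and $\zeta=0$, then $d_p<0$ and $d_q=-ph(1+4\delta\eta)<0$. Hence $\psi_i=T\le-\gamma p^5h/4$, which proves (ii). ∎

The second construction doubles the variables. It imposes any condition on the direction that is linear in the direction and affine in the position, and it uses only quadratic functions.

**Proposition 3.2.** *Let $Q\in\mathbb R^{\nu\times\nu}$ satisfy $\|Q\|\le2$, let $a\in\mathbb R^\nu$, and let $S\subset\mathbb R^{2\nu}$ be bounded. There are $\nu+1$ IVMs on $\mathbb R^{2\nu}$, with quadratic endpoints whose Hessians have all eigenvalues in $[\frac13,48]$, such that*
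$$\max_i\psi_i\big((z,y),(d,d+s)\big)\ge(Qz+a)^\top d+\|s\|\quad\text{for all }(z,y)\in S\text{ and }d,s\in\mathbb R^\nu.$$
*Equality holds when $s=0$ and $d\ge0$.*

*Proof.* Let $\mathbf 1$ be the vector of ones. For $e\in\mathbb R^\nu$, define
$$\begin{aligned}\underline G&:=5\|z\|^2-4y^\top z+\|y\|^2+(a-e)^\top z-\Lambda\mathbf 1^\top y,\\ \overline G&:=22\|z\|^2+y^\top(Q-10I)z+2\|y\|^2+e^\top y-\Lambda\mathbf 1^\top z+C.\end{aligned}$$
The quadratic part of $\overline G-\underline G$ is at least $17\|z\|^2-8\|y\|\|z\|+\|y\|^2$, so it is positive definite. Thus $\underline G\le\overline G$ once $C$ is large.

The Hessian of $\underline G$ has eigenvalues $6\pm4\sqrt2$, both greater than $\frac13$. The quadratic part of $\overline G$ is at most
$$22\|z\|^2+12\|y\|\|z\|+2\|y\|^2\le24(\|z\|^2+\|y\|^2).$$
Since $\nabla^2\overline G\ge\nabla^2\underline G$, the eigenvalue bounds follow.

In (1), take the $z$-derivatives from $\underline G$ and the $y$-derivatives from $\overline G$. This gives
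$$\psi_i\ge\nabla_z\underline G^\top d+\nabla_y\overline G^\top(d+s)=(Qz+a)^\top d+\big(e+(Q-10I)z+4y\big)^\top s.\tag{5}$$
Let $e$ run over the vertices of a simplex containing the ball about the origin of radius $1+\sup_S\|(Q-10I)z+4y\|$. Then (5) yields the stated inequality.

Finally, choose $\Lambda$ so large that $\nabla_z\underline G\ge\nabla_z\overline G$ and $\nabla_y\overline G\ge\nabla_y\underline G$ on $S$, and choose $C$ afterwards. Then (5) is an equality for $s=0$ and $d\ge0$. ∎

## 4 Convergence Analysis

### 4.1 Convex Problems

In the next theorem, the case $r=0$ has no variable $u$ and no field $X$. It gives the problem with four variables and five objectives.

**Theorem 4.1.** *Let $r\ge0$ and $\epsilon>0$. Let $X$ be a $C^2$ vector field on $\mathbb R^r$ with $u^\top X(u)<0$ whenever $\|u\|=1$. There exists a convex MIOP with $n=r+4$ and $m=r+5$, with $C^2$ endpoints, bounded Hessians and bounded level sets, together with a nonempty open set of starting points. Every descent sequence*
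$$x^k=(u^k,z^k,p^k,q^k)\in\mathbb R^r\times\mathbb R^2\times\mathbb R\times\mathbb R$$
*that starts in this set has the following properties.*

*(i) No $x^k$ is Pareto critical, and the sequence does not converge to a Pareto critical point.*

*(ii) There are $h_k\in(0,\epsilon]$ such that $p^{k+1}=(1-h_k)p^k$ and*
$$\|u^{k+1}-u^k-h_kX(u^k)\|\le\epsilon h_k.$$

*(iii) If $\liminf_k\|v(x^k)\|=0$, then $\sum_kh_k=\infty$, and $z^k$ winds around the unit disc infinitely often. In particular, the sequence does not converge.*

*(iv) In case (iii), every cluster point is Pareto critical, and none is a weak Pareto minimizer.*

*Proof.* **Step 1: the problem.** Decreasing $\epsilon$, we may assume that $\epsilon\le\frac14$ and
$$\|u+h(X(u)+\omega)\|\le1\quad\text{whenever }\|u\|\le1,\ \ 0<h\le\epsilon,\ \ \|\omega\|\le\epsilon.\tag{6}$$
This is possible because $u^\top X(u)$ is bounded above by a negative constant near the unit sphere.

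Let $M:=16/\epsilon\ge64$, and let $J$ be the rotation of the plane by $\pi/2$. Put
$$W(z):=Jz+\frac{4-\|z\|^2}{12}\,z.$$
For $1\le\|z\|\le4$, we have $\|z\|\le\|W(z)\|\le\sqrt2\|z\|$.

Apply Proposition 3.1 with
$$y=(u,z),\qquad V(y)=(X(u),MW(z)),\qquad R=5,\qquad\gamma=\epsilon.$$
This gives $r+4$ objectives. The last objective is $[f,f]$, where
$$f(x):=2\varphi(\|z\|-3)+\tfrac14(p+1)^2.$$
It is convex and $C^2$, with bounded Hessian. Since $2\varphi(1)=1$, the inequality $f(x)\le1$ implies $\|z\|\le4$. Define
$$S:=\{x:\ \|u\|\le1,\ \ 1\le\|z\|\le4,\ \ 0<p\le1,\ \ |q-p|\le\delta p\}\subset\Omega.$$
The starting points are the interior points of $S$ with $\|z\|<3$. Every descent sequence from such a point satisfies $f(x^k)\le f(x^0)\le1$.

**Step 2: $S$ contains no critical point.** At $x\in S$, take the direction $d$ with $h=1$ and $\zeta=0$. By Proposition 3.1(ii), it passes the descent test for the first $r+4$ objectives. For the last one,
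$$\nabla f(x)^\top d=2M\varphi'(\|z\|-3)\frac{z^\top W(z)}{\|z\|}-\frac{p(p+1)}2<0,$$
because $z^\top W(z)\le0$ for $\|z\|\ge2$. Hence $\psi(x,d)<0$.

**Step 3: descent sequences stay in $S$.** Let $x\in S$ be an iterate and let $x'$ be the next one. Apply Proposition 3.1(i) to $d=x'-x$. It gives $h>0$, $\|\zeta\|\le\epsilon h$, and in particular
$$z'=z+Mh(W(z)+\omega),\qquad\|\omega\|\le\tfrac1{64}.\tag{7}$$
We know that $\|z'\|\le4$, and $\|W(z)+\omega\|\ge\frac12$. Therefore $h\le16/M=\epsilon$.

It follows that $p'=(1-h)p\in(0,p)$, and (6) gives $\|u'\|\le1$. Since $|a+4\eta h|\le h$ and $h\le\frac14$,
$$|q'-p'|=\delta p\,|\eta+a|\le\delta p\,(1-4h+h)\le\delta p'.$$

It remains to prove $\|z'\|\ge1$. If $\|z\|^2\le3$, then
$$z^\top(W(z)+\omega)\ge\frac{\|z\|^2}{12}-\frac{\|z\|}{64}>0,$$
so $\|z'\|\ge\|z\|$. If $\|z\|^2\ge3$, the distance from the origin to the line through $z$ and $z'$ is
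$$\frac{(Jz)^\top(W(z)+\omega)}{\|W(z)+\omega\|}\ge\frac{\|z\|^2-\|z\|/64}{\sqrt2\|z\|+1/64}\ge\frac{\sqrt3-1/64}{\sqrt2+1/64}>1.$$
Thus $x'\in S$. This proves (ii) and the first assertion of (i).

**Step 4: winding.** Suppose that $\liminf_k\|v(x^k)\|=0$. For each $p_*>0$, the set $S\cap\{p\ge p_*\}$ is compact, so $\|v\|$ has a positive lower bound on it. Since $p^k$ decreases, we get $p^k\to0$. As $h_k\le\frac14$, this forces $\sum_kh_k=\infty$.

By (7), we have $(Jz^k)^\top z^{k+1}\ge Mh_k/2$. Hence the oriented angle from $z^k$ to $z^{k+1}$ lies in $(0,\pi)$, and its sine is at least $Mh_k/32$. These angles have an infinite sum.

If $z^k$ converged, its limit would be nonzero. The tail of the sequence would then lie in a narrow sector, and the sum of the angles would be finite. This proves (iii). The second assertion of (i) follows from (iii) and the continuity of $\|v\|$.

**Step 5: cluster points.** In case (iii), every cluster point has $p=q=0$. By Proposition 3.1(iii), the box $\nabla_{gH}G_1$ contains the origin there, so the point is critical. On the other hand, decreasing $p$ and $q$ by the same small amount strictly lowers $f$ and all the other endpoints. This proves (iv). ∎

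**Remark 4.1.** The problem satisfies Assumptions 4.1–4.3 of [1]. By Theorem 2.1, the FR, CD, DY and mDY methods therefore produce bounded sequences that do not converge, for every choice of strong Wolfe steps. Part (iv) also shows that Lemma 2.2(ii) of [1], which asserts that critical points of convex MIOPs are weak Pareto minimizers, does not hold in this setting.

**Remark 4.2.** The proof uses the objective values only through $f(x^k)\le f(x^0)$. It therefore also covers nonmonotone line searches that stay in the initial level set. For $r=0$, the cut-off functions can be chosen piecewise polynomial, and then all endpoints are semialgebraic.

### 4.2 Strictly Convex Problems

The next theorem shows that the example cannot be made strictly convex.

**Theorem 4.2.** *Suppose that every midpoint function $c_i$ is strictly convex. Let $\{x^k\}$ be a bounded descent sequence with strong Wolfe steps and $\liminf_k\|v(x^k)\|=0$. Then $\{x^k\}$ converges to a Pareto critical point. In particular, this holds in all the cases of Theorem 2.1.*

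*Proof.* The sequence has a critical cluster point $\bar x$. By Lemma 2.2, there are convex weights $\lambda_i$ such that the functions $c:=\sum_i\lambda_ic_i$ and $w:=\sum_i\lambda_iw_i$ satisfy
$$|\nabla c(\bar x)|\le w(\bar x).\tag{8}$$
The values $c(x^k)$ decrease to $c(\bar x)$, and
$$\Delta_k:=c(x^k)-c(x^{k+1})\ge\rho|\psi(x^k,s^k)|.$$

Let $D(x,x'):=c(x)-c(x')-\nabla c(x')^\top(x-x')$. This function is continuous, and it is positive when $x\ne x'$. By (1) and the Wolfe conditions,
$$D(x^k,x^{k+1})+w(x^{k+1})^\top|s^k|=\Delta_k+\sum_i\lambda_i\psi_i(x^{k+1},s^k)\le\Big(1+\frac\sigma\rho\Big)\Delta_k.\tag{9}$$
Since $\Delta_k\to0$ and the sequence is bounded, it follows that $s^k\to0$.

Let $P$ be the set of coordinates in which $w(\bar x)$ is positive. By (8), $\partial_jc(\bar x)=0$ for $j\notin P$.

Suppose that $x^k\not\to\bar x$. Choose $\tau>0$ so small that infinitely many iterates are farther than $\tau$ from $\bar x$. Require also that the components of $w$ indexed by $P$ are at least some $\omega>0$ on the closed ball of radius $2\tau$ about $\bar x$.

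Because $s^k\to0$, there is a sequence of pairs $k<l$ such that $k\to\infty$, $x^k\to\bar x$, the points $x^k,\dots,x^l$ lie in this ball, and $\|x^l-\bar x\|\ge\tau$. Summing (9) gives
$$\omega\sum_{j\in P}|x_j^l-x_j^k|\le\Big(1+\frac\sigma\rho\Big)\big(c(x^k)-c(\bar x)\big)\to0.$$
Hence $\nabla c(\bar x)^\top(x^l-\bar x)\to0$, and so $D(x^l,\bar x)\to0$. This contradicts $\tau\le\|x^l-\bar x\|\le2\tau$. ∎

### 4.3 Strongly Convex Quadratic Problems

On a strongly convex real quadratic, the conjugate gradient method terminates in at most $n$ steps [15]. For interval-valued quadratics, no descent method comes close to this. Let $\mathcal C$ denote the set of Pareto critical points.

**Theorem 4.3.** *For every integer $\nu\ge2$, there is an MIOP with $n=2\nu$ and $m=\nu^2+\nu+1$ whose endpoints are quadratic, with all Hessian eigenvalues in $[\frac13,48]$, and which has the following property. For every $x^0$ in a nonempty open set, there is $b_0\in(0,\frac18)$ such that every descent sequence from $x^0$ satisfies*
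$$\operatorname{dist}(x^k,\mathcal C)\ge r_k\quad\text{and}\quad\|v(x^k)\|\ge\frac14\Big(\frac{r_k}2\Big)^{\nu},\qquad\text{where } r_k:=\big(b_0^{1-\nu}+4(\nu-1)k\big)^{-1/(\nu-1)}.$$
*In particular, $\operatorname{dist}(x^k,\mathcal C)\le\epsilon$ requires*
$$k\ge\frac{\epsilon^{1-\nu}-b_0^{1-\nu}}{4(\nu-1)}.$$

*Proof.* **Step 1: the problem.** Write $x=(z,y)\in\mathbb R^\nu\times\mathbb R^\nu$ and $b:=-z_1$. Let
$$S:=\{x:\ 0<b\le\tfrac14,\ \ 2\le z_2\le3,\ \ 0\le z_j\le1\ (j\ge3),\ \ \|y-z\|\le1\}.$$
Consider the expressions
$$\omega_j:=d_{j+1}-b\,d_j\quad(1\le j<\nu),\qquad\omega_\nu:=-z^\top d-b\,d_\nu.$$
Each has the form $(Qz+a)^\top d$ with $\|Q\|\le2$. For each of them, take the $\nu+1$ objectives of Proposition 3.2. The last objective is $[f,f]$, where
$$f(x):=\|z\|^2+\|y-z\|^2.$$
The eigenvalues of its Hessian are $3\pm\sqrt5$. The starting points are those with
$$0<b<\tfrac18,\qquad\tfrac94<z_2<\tfrac52,\qquad\tfrac14<z_j<\tfrac12\ \ (j\ge3),\qquad\|y-z\|<\tfrac12.$$
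We write $b_k$ for the value of $b$ at $x^k$.

**Step 2: $S$ contains no critical point.** For $x\in S$, put
$$T:=\sum_{j=2}^\nu z_j(b/2)^{j-2}+(b/2)^{\nu-1}\in[2,4].$$
Define $d_1:=1$ and $d_j:=(b/T)(b/2)^{j-2}$ for $j\ge2$. Then
$$0<d_{j+1}\le\tfrac b2\,d_j\quad(j<\nu),\qquad z^\top d=-\tfrac b2\,d_\nu.$$
Hence every $\omega_j$ is at most $-bd_\nu/2$, and so is $\nabla f^\top(d,d)=2z^\top d$.

By the equality case of Proposition 3.2,
$$\psi(x,(d,d))\le-\tfrac b2\,d_\nu\le-\tfrac12(b/2)^\nu.$$
Since $\|(d,d)\|\le2$, Lemma 2.2 gives
$$\|v(x)\|\ge\tfrac14(b/2)^\nu\quad\text{on }S.\tag{10}$$

**Step 3: every descent step is short.** Let $(d,d+s)$ be a descent step from $x\in S$. Proposition 3.2 gives $\omega_j+\|s\|<0$ for all $j$. Since $f$ does not increase,
$$2z^\top d+2(y-z)^\top s+\|d\|^2+\|s\|^2\le0.$$
Using $\|y-z\|\le1$, we obtain
$$\tfrac12\|d\|^2\le-z^\top d+\|s\|<b\,d_\nu,\qquad d_{j+1}+\|s\|<b\,d_j\quad(j<\nu).$$
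Thus $d_\nu>0$, and then $d_{\nu-1},\dots,d_1>0$ in turn. Moreover, $d_1^2/2<b\,d_\nu<b^\nu d_1$. Therefore
$$0<d_1<2b^\nu\le\tfrac b2,\qquad0<d_j<b\,d_1\ \ (j\ge2),\qquad\|s\|<b\,d_1.\tag{11}$$

**Step 4: the sequence stays in $S$.** Suppose that $x^0,\dots,x^{k-1}\in S$. By (11), we have $0<b_k<\dots<b_0$, and the increments $d_1$ have sum less than $b_0<\frac18$. Hence each $z_j$ with $j\ge2$, and also the vector $y-z$, has moved by less than $\frac1{64}$ in total.

By the choice of the starting point, $S$ then contains $x^k$ and the whole open ball of radius $b_k$ about it. By induction and (10), for all $k$,
$$\operatorname{dist}(x^k,\mathcal C)\ge b_k,\qquad\|v(x^k)\|\ge\tfrac14(b_k/2)^\nu.$$

**Step 5: the rate.** By (11), $b_{k+1}\ge(1-t)b_k$, where $t:=2b_k^{\nu-1}$. Since $(\nu-1)t\le\frac12$, Bernoulli's inequality gives $(1-t)^{1-\nu}\le1+2(\nu-1)t$. Therefore
$$b_{k+1}^{1-\nu}\le b_k^{1-\nu}+4(\nu-1).$$
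Summing yields $b_k\ge r_k$. ∎

**Remark 4.3.** Already for $n=4$, the distance to $\mathcal C$ is at least a constant times $1/k$. So no descent method terminates or converges linearly. This includes three-term and hybrid conjugate gradient methods, and Newton or quasi-Newton methods, whenever their steps satisfy Definition 2.1. In contrast, the method of [6] applied to the $2m$ endpoints of the same problem converges linearly [8].

Finally, a linear rate does hold when strong convexity of the endpoints is replaced by strong monotonicity of the descent test. The proof adapts the usual estimate for strongly monotone operators.

**Proposition 4.1.** *Suppose that all endpoints have $L$-Lipschitz gradients and that, for some $\mu>0$,*
$$\psi_i(x+d,d)-\psi_i(x,d)\ge\mu\|d\|^2\quad\text{for all } i,\ x \text{ and } d.$$
*Let $x':=x+tv(x)$ with $t:=\mu/(2L^2)$. Then*
$$\|v(x')\|^2\le\Big(1-\frac{\mu^2}{2L^2}\Big)\|v(x)\|^2.$$

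*Proof.* Write $v=v(x)$. By Lemma 2.2, $-v=\nabla c(x)+\theta\circ w(x)$, where $c=\sum_i\lambda_ic_i$ and $w=\sum_i\lambda_iw_i$. Then
$$-\|v\|^2=(\nabla c(x)+\theta\circ w(x))^\top v\le\nabla c(x)^\top v+w(x)^\top|v|\le\psi(x,v)=-\|v\|^2.$$
So $\theta_jv_j=|v_j|$ in each coordinate where $w(x)$ is positive. We choose $\theta_j$ in the same way in the other coordinates.

The vector $g:=\nabla c(x')+\theta\circ w(x')$ belongs to $\mathcal K(x')$, and
$$(g+v)^\top v=\sum_i\lambda_i\big(\psi_i(x',v)-\psi_i(x,v)\big)\ge\mu t\|v\|^2.$$
Between $x$ and $x'$, the $j$-th component of $\nabla c_i+\theta\circ w_i$ changes by at most the larger of the changes in $\partial_j\underline G_i$ and $\partial_j\overline G_i$. Hence $\|g+v\|^2\le2L^2t^2\|v\|^2$. It follows that
$$\|v(x')\|^2\le\|g\|^2\le(1-2\mu t+2L^2t^2)\|v\|^2,$$
which is the claim. ∎

## 5 Conclusion and Future Directions

We have shown that the guarantees of real-valued convex multiobjective optimization cannot be recovered by any method that uses the $gH$-gradient descent test. Convexity does not give convergence of the iterates (Theorem 4.1). Strict convexity does (Theorem 4.2), but even well-conditioned quadratic problems can require a number of iterations exponential in the dimension (Theorem 4.3). A rate theory for MIOPs must therefore assume more than convexity of the endpoints, as Proposition 4.1 does, or change the test, for example by using the directional derivatives of the two endpoints.

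Our examples have at least five objectives. We do not know whether all descent methods can be made to fail with one or two. It also remains open whether conjugate directions accelerate steepest descent under the hypothesis of Proposition 4.1.
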